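# A SHARP LOCAL CONVERGENCE THRESHOLD FOR THE SYMMETRIC POSITIVE DEFINITE CLASS OF NEWTON-LIKE METHODS AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Newton-like methods with unit steps near a minimizer $x_*$ at which the Hessian is positive definite. The matrices $B_k$ are arbitrary symmetric positive definite matrices such that the last $m$ secant equations hold up to a small relative error and the eigenvalues of $B_k^{-1}\nabla^2 f(x_*)$ lie in $[\mu,L]$, where $0<\mu\le 1\le L$. We determine the exact worst-case convergence factor of this class in every dimension $n\ge m+2$. It is less than one if and only if $L<m+2$. For $L<3$ we deduce local convergence of the convex Broyden class and its limited memory versions, uniformly in the dimension and the memory. No such uniform estimate holds for the BFGS method when $L>4+2\sqrt2$. We then analyze the modified Gauss-Newton family of Yabe and Yamaki for problems whose Jacobian $J$ has full column rank. Every member with bounded corrections converges locally if $\nabla^2f\prec 3J^TJ$ at $x_*$, and the constant 3 is best possible for each Broyden-type member with bounded parameters. An adaptive rank-three member converges locally whatever the size of the residual.

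## 1. Introduction

Let $x_*$ be a local solution of the problem

**[UMP]**
$$\text{minimize } f(x),\qquad x\in R^n,$$

and suppose that $A=\nabla^2f(x_*)$ is positive definite. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Our subject is the following iteration, which has no line search.

**Algorithm [NL]**

Step 1. If $g_k=0$, stop.

Step 2. Choose a symmetric positive definite matrix $B_k$.

Step 3. Set $x_{k+1}=x_k-B_k^{-1}g_k$, increase $k$ by one and return to Step 1. □

Yabe and Yamaki [19] call a symmetric positive definite matrix $B_+$ an *SSP-matrix* if it satisfies a secant equation $B_+s=z$, where $z$ approximates $As$. They showed that the SSP-matrices are exactly the matrices

$$B_+=C-\frac{Css^TC}{s^TCs}+\frac{zz^T}{s^Tz}+(s^TCs)ww^T,\qquad w^Ts=0, \tag{1.1}$$

with $C$ symmetric positive definite. Here we use $w$ in place of their equivalent vector parameter $u$. The choice

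$$w=\psi\left(\frac{z}{s^Tz}-\frac{Cs}{s^TCs}\right) \tag{1.2}$$

gives the Broyden family, with BFGS at $\psi=0$ and DFP at $\psi=\pm1$. Their aim was a convergence theory organized around the SSP property. Their convergence theorems, like those of Broyden, Dennis and Moré [2], concern the updating scheme $C=B_k$ with $B_0$ close to $A$ in a Frobenius norm. For least squares problems they also proposed taking for $C$ the Gauss-Newton matrix. They hoped that this would overcome the difficulty caused by large residuals, and they left the convergence analysis open.

In that application $B_k$ need not be close to $A$ and does not accumulate information, so a more basic question arises. What do symmetry, positive definiteness and the secant equation imply by themselves?

Let $L$ bound the eigenvalues of $B_k^{-1}A$ from above. The classical contraction argument ignores the secant equation and requires $L<2$. This is the familiar limit of the Gauss-Newton method (see [4, Chapter 10]). The dimension-free linear rate of Rodomanov and Nesterov [16] for the convex Broyden class is also a contraction estimate, and it starts from a matrix that dominates the Hessian. Jin, Jiang and Mokhtari [9] allow any positive definite initial matrix, but use a line search. The BFGS and DFP corrections of the Gauss-Newton matrix are due to Al-Baali and Fletcher [1], and Dennis, Sheng and Vu [5] analyzed and tested a related hybrid method. Gonçalves and Santos [7] obtained convergence beyond the Gauss-Newton range for a different correction, in the case of quadratic residuals. We know of no earlier determination of the residual size that (1.1) tolerates.

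Multiple secant equations were studied by Schnabel [17]. Scieur et al. [18] proved Chebyshev-type bounds on quadratics when all pairs are kept. For a sliding window, Garner, Lerman and Zhang [6] and Lerman and Zhang [12] studied convergence factors of Anderson acceleration of a fixed contraction. Knyazev and Lashuk [11] found the worst case over arbitrarily varying preconditioners for conjugate gradient methods with exact line searches.

The object of this paper is to answer the above question exactly, for any number $m$ of secant equations. Each equation raises the classical limit by one, from $L<2$ to $L<m+2$. In the added range the iteration need not be a contraction, and $f$ may increase.

In Section 2 we prove this and find the exact worst-case convergence factor. In Section 3 we apply the result to secant methods. In Section 4 we treat the modified Gauss-Newton family, show that its threshold is 3, and give two ways of passing that threshold.

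Throughout, $\|\cdot\|$ is the $l_2$ norm or the induced matrix norm, and $\preceq$ is the positive semidefinite order. With $M=A^{1/2}$ we set

$$e_k=M(x_k-x_*),\quad \hat s=Ms,\quad \hat z=M^{-1}z,\quad \hat B=M^{-1}BM^{-1},\quad \sigma_k=\max(\|e_k\|,\|e_{k+1}\|).$$

The vectors $g$ and $y$ are scaled like $z$. The matrices $\hat B^{-1}$ and $B^{-1}A$ have the same eigenvalues. The *convergence factor* of a sequence is $\limsup_k\|e_k\|^{1/k}$.

## 2. Convergence Factor of the SSP Class

We make the following assumptions.

**(A1)** $\nabla f(x_*)=0$ and $A$ is positive definite.

**(A2)** $f$ is twice continuously differentiable on $D=\{x:\|M(x-x_*)\|<\delta_0\}$, and there
$$\|M^{-1}(\nabla^2f(x)-A)M^{-1}\|\le\xi\|M(x-x_*)\|.$$

For iterates in $D$, integration gives

$$\|\hat g_k-e_k\|\le\xi\|e_k\|^2,\qquad \|\hat y_k-\hat s_k\|\le\xi\sigma_k\|\hat s_k\|. \tag{2.1}$$

In particular, near $x_*$ the algorithm can stop only at $x_*$. We regard this as convergence.

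Fix an integer $m\ge0$ and numbers $0<\mu\le1\le L$. Put

$$\tau=L-1,\qquad \beta=1-\mu,\qquad E_k=\max_{0\le j\le m}\|e_{k-j}\|.$$

**[SSP-Condition with tolerance $\eta$]**

(1) $B_k$ is symmetric positive definite.

(2) $\|(\hat B_k-I)\hat s_j\|\le\eta\|\hat s_j\|$ for $k-m\le j\le k-1$.

(3) The eigenvalues of $B_k^{-1}A$ lie in $[\mu-\eta,L+\eta]$.

No relation between successive matrices is assumed. By (2.1), the equation $B_ks_j=y_j$ implies the inequality in (2) near $x_*$.

We now define the number that will turn out to be the worst-case factor. For $\rho>0$ and real $t$, let

$$K(\rho)=\big(\rho^{|i-j|}\big)_{i,j=0}^{m+1},\qquad G(\rho,t)=(1-t)I+tK(\rho),$$

and let $K(0)=I$. We call $\rho>0$ *admissible* if there is a $t$ such that $G(\rho,t)\succeq0$ and

$$1+(\tau-\beta)t\le\tau\beta\,a^TG(\rho,t)a\quad\text{whenever}\quad a_0=0,\ \ \sum_{j=1}^{m+1}\rho^ja_j=1. \tag{2.2}$$

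Let $\rho_m=\rho_m(\mu,L)$ be the supremum of the admissible numbers, or $0$ if there are none. The next two lemmas show that an admissible rate is attained and that any other rate is an upper bound.

**Lemma 1** *Let $\rho$ be admissible and $n\ge m+2$. There are nonzero vectors $e_k\in R^n$ with $\|e_k\|=\rho^k\|e_0\|$, and symmetric matrices $T_k$ with eigenvalues in $[-\tau,\beta]$, such that*
$$e_{k+1}=T_ke_{k-j}\qquad(k\ge m,\ 0\le j\le m).$$

*Proof.* Choose $X_0,\dots,X_{m+1}\in R^n$ with Gram matrix $G(\rho,t)$. Since this matrix is Toeplitz, some orthogonal $U$ satisfies $UX_j=X_{j-1}$ for $1\le j\le m+1$. Set $e_k=\rho^{k-m-1}U^kX_{m+1}$. Then $e_{m+1-j}=\rho^{-j}X_j$, and $e_{m+1}^Te_i=t$ for $0\le i\le m$.

Let $V$ be the span of the differences of $e_0,\dots,e_m$, and let $p$ be the point of least norm in their affine hull. Both $p$ and $e_{m+1}$ lie in $V^\perp$. We have $p=\sum a_jX_j$ for a vector $a$ as in (2.2). Hence $(e_{m+1}-\beta p)^T(e_{m+1}+\tau p)\le0$, that is,

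$$\Big\|e_{m+1}-\frac{\beta-\tau}{2}p\Big\|\le\frac{\beta+\tau}{2}\|p\|.$$

Therefore a symmetric operator on $V^\perp$ of norm at most $(\beta+\tau)/2$ maps $p$ to the vector on the left. One can take a multiple of a reflection or of the identity. Add $\frac12(\beta-\tau)I$ to this operator and extend the sum by zero on $V$. The resulting matrix $T_m$ has eigenvalues in $[-\tau,\beta]$ and maps each of $e_0,\dots,e_m$ to $e_{m+1}$. Finally, set $T_k=U^{k-m}T_mU^{m-k}$. □

The next proof regards the whole weighted error sequence as a single vector. Summing quadratic constraints with geometric weights is a standard device in control theory; see Lessard, Recht and Packard [13]. The point here is that symmetry and the secant equations determine the first $m+1$ autocorrelations of the sequence up to one scalar.

**Lemma 2** *Let $\rho>0$ be inadmissible. There are constants $\eta_0>0$ and $c_0\ge1$, depending only on $m,\mu,L,\rho$, with the following property. Let $e_0,\dots,e_N\in R^n$, $N\ge m$, and let $T_k$ be symmetric matrices with eigenvalues in $[-\tau,\beta]$ such that*

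$$\|e_{k+1}-T_ke_{k-j}\|\le\eta_0E_k\qquad(m\le k<N,\ 0\le j\le m). \tag{2.3}$$

*Then $\|e_k\|\le c_0\rho^kE_m$ for $0\le k\le N$.*

*Proof.* We first show that there is a $\gamma\in(0,1]$ such that

$$\max_{1\le j\le m+1}\|X_0-\rho^{-j}\mathcal TX_j\|\ge\gamma\|X_0\| \tag{2.4}$$

whenever $X_0,\dots,X_{m+1}$ are vectors of a real Hilbert space with a Toeplitz Gram matrix, and $\mathcal T$ is self-adjoint with spectrum in $[-\tau,\beta]$.

If not, there is a sequence of such configurations with $\|X_0\|=1$ along which the left side tends to zero. Passing to a subsequence, we may assume that the Gram matrices converge to a positive semidefinite Toeplitz matrix $G$ with unit diagonal. Put $Y_j=\rho^{-j}X_j$. For $j\ge1$, symmetry gives

$$\langle X_0,Y_j\rangle=\langle\mathcal TY_1,Y_j\rangle+o(1)=\langle Y_1,\mathcal TY_j\rangle+o(1)=\langle Y_1,X_0\rangle+o(1).$$

Thus $G_{0j}=t\rho^j$ with $t$ independent of $j$, and so $G=G(\rho,t)$. For $a$ as in (2.2), the vector $Y=\sum a_jX_j$ is an affine combination of $Y_1,\dots,Y_{m+1}$. Hence $\mathcal TY=X_0+o(1)$ and $\langle X_0,Y\rangle\to t$. Taking the limit in

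$$\langle(\mathcal T-\beta)Y,(\mathcal T+\tau)Y\rangle\le0$$

gives (2.2). Then $\rho$ is admissible, a contradiction. This proves (2.4).

Now put $e_k=0$ for $k\notin[0,N]$ and $T_k=0$ for $k\notin[m,N-1]$. In the space of square summable two-sided sequences in $R^n$, define

$$(X_j)_k=\rho^{-(k-j)}e_{k-j},\qquad(\mathcal TY)_k=T_{k-1}Y_k.$$

The $X_j$ are shifts of $X_0$, so their Gram matrix is Toeplitz. The spectrum of $\mathcal T$ lies in $[-\tau,\beta]$, because this interval contains $0$.

The $k$th component of $X_0-\rho^{-j}\mathcal TX_j$ is $\rho^{-k}(e_k-T_{k-1}e_{k-j})$. It vanishes for $k<0$ and for $k>N$. It equals $\rho^{-k}e_k$ for $0\le k\le m$, and it is controlled by (2.3) for $m<k\le N$. With $c^2=\sum_{i=0}^{m+1}\rho^{-2i}$, inequality (2.4) therefore gives

$$\gamma\|X_0\|\le c\,(E_m+\eta_0\|X_0\|).$$

Take $\eta_0=\gamma/(2c)$ and $c_0=2c/\gamma$. Then $\rho^{-k}\|e_k\|\le\|X_0\|\le c_0E_m$. □

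By Lemma 1, $\rho_m\le\max(\tau,\beta)$. The admissible numbers form a closed subset of $(0,\infty)$. Indeed, if admissible numbers $\rho'$ tend to $\rho>0$, the corresponding $t'$ satisfy $|t'|\rho'\le1$, and we can pass to a limit in (2.2) using the vectors with components $a_j(\rho/\rho')^j$. Moreover, by Lemmas 1 and 2, no inadmissible number lies below an admissible one. Consequently,

$$\rho>0\text{ is admissible if and only if }\rho\le\rho_m. \tag{2.5}$$

**Theorem 1** *(i) Suppose that (A1) and (A2) hold and that $\rho_m<\rho<1$. There are $\eta>0$ and $c_0\ge1$, depending only on $m,\mu,L,\rho$, and $\varepsilon>0$, depending also on $\xi,\delta_0$, such that the following holds. Let $x_0,\dots,x_m$ be any points with $E_m\le\varepsilon$. For $m\le k<N$, let $x_{k+1}$ be generated by Algorithm [NL] with $B_k$ satisfying the SSP-condition with tolerance $\eta$. Then*

$$\|e_k\|\le c_0\rho^kE_m\qquad(0\le k\le N). \tag{2.6}$$

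*(ii) Let $\rho_m>0$, let $n\ge m+2$, and let $f$ be any strictly convex quadratic. There are points $x_0,\dots,x_m\ne x_*$ arbitrarily close to $x_*$, and matrices $B_k$ $(k\ge m)$ satisfying the SSP-condition with tolerance $0$, for which $\|e_k\|=\rho_m^k\|e_0\|$ for all $k$.*

*Proof.* (i) Take $\eta_0$ and $c_0$ from Lemma 2. Choose $\eta\le1$ and $\varepsilon$ with

$$(2m+2)(L+1)\eta\le\eta_0,\qquad c_0\varepsilon<\delta_0,\qquad\xi c_0\varepsilon\le\eta.$$

We use induction on $N\ge m$, the case $N=m$ being contained in Lemma 2. By the induction hypothesis, $\|e_k\|\le c_0\varepsilon$ for $k<N$. For $m\le k<N$ and $0\le j\le m$,

$$e_{k+1}-(I-\hat B_k^{-1})e_{k-j}=\hat B_k^{-1}\Big(e_k-\hat g_k+\sum_{i=k-j}^{k-1}(\hat B_k-I)\hat s_i\Big).$$

By (2.1) and the SSP-condition, the norm of this vector is at most $(L+1)(2m+1)\eta E_k$. Obtain $T_k$ from $I-\hat B_k^{-1}$ by moving each eigenvalue to the nearest point of $[-\tau,\beta]$. This changes the matrix by at most $\eta$. Hence (2.3) holds, and Lemma 2 gives (2.6).

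(ii) Apply Lemma 1 with $\rho=\rho_m$, scale the vectors, and set $\hat B_k=(I-T_k)^{-1}$. The secant equations hold because $T_k(e_{j+1}-e_j)=0$ for $k-m\le j<k$. □

It remains to evaluate $\rho_m$.

**Theorem 2** *(i) $\rho_m(\mu,L)<1$ if and only if $L<m+2$. If $L>m+2$, then $\rho_m(\mu,L)>1$.*

*(ii) $\rho_m(1,L)$ is the largest solution of $\lambda_{\max}(K(\rho))=L$, and $\rho_m(\mu,1)$ is the largest solution of $\lambda_{\min}(K(\rho))=\mu$. In particular,*

$$\rho_1(1,L)=\frac{L-1}{\sqrt{L+1}},\qquad\rho_1(\mu,1)=\frac{1-\mu}{\sqrt{1+\mu}}. \tag{2.7}$$

*Proof.* (i) Let $q=m+1$. The matrix $G(1,t)$ is positive semidefinite exactly when $-1/q\le t\le1$. For $a=(0,1/q,\dots,1/q)^T$, the left side of (2.2) minus the right side is

$$1+(\tau-\beta)t-\tau\beta\Big(t+\frac{1-t}{q}\Big).$$

This affine function of $t$ equals $L\mu$ at $t=1$ and $(1-\tau/q)(1+\beta/q)$ at $t=-1/q$. If $L<m+2$, both values are positive. Then $1$ is inadmissible, and $\rho_m<1$ by (2.5).

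For any $\rho$, if $G(\rho,t)\succeq0$, the Cauchy-Schwarz inequality gives $a^TGa\ge(Ga)_0^2=t^2$ for the vectors $a$ in (2.2). Thus (2.2) holds whenever $(1+\tau t)(1-\beta t)=0$. For $\tau>0$ and $\beta>0$, respectively,

$$G(\rho,-1/\tau)=\frac{LI-K(\rho)}{\tau},\qquad G(\rho,1/\beta)=\frac{K(\rho)-\mu I}{\beta}.$$

So $\rho$ is admissible if $\lambda_{\max}(K(\rho))\le L$ or $\lambda_{\min}(K(\rho))\ge\mu$. Since $\lambda_{\max}(K(1))=m+2$, the rest of (i) follows by continuity.

(ii) The case $\mu=L=1$ is trivial. If $\beta=0<\tau$, condition (2.2) reads $t\le-1/\tau$. The values of $t$ with $G(\rho,t)\succeq0$ form an interval containing $0$. Hence $\rho$ is admissible exactly when $\lambda_{\max}(K(\rho))\le L$. In the same way, if $\tau=0<\beta$, it is admissible exactly when $\lambda_{\min}(K(\rho))\ge\mu$. The first assertion follows from (2.5) and continuity.

For $m=1$, the eigenvalues of $K(\rho)$ are $1-\rho^2$ and the two roots of $(\lambda-1)^2=\rho^2(\lambda+1)$. For $0<\rho<1$ the number $1-\rho^2$ lies between the roots, and for $\rho\ge1$ it is nonpositive. This gives (2.7). □

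The threshold has a simple geometric meaning. The matrix $G(1,-1/(m+1))$ is the Gram matrix of a regular simplex. When $L=m+2$, the errors can run forever through its $m+2$ vertices.

## 3. Application to Secant Methods

### 3.1. Convergence uniformly in the dimension and the memory

To apply Theorem 1 we need to control only the extreme eigenvalues. The following estimate is a version of a known property of the Broyden family; compare [16, Lemma 3.1].

**Lemma 3** *Let the eigenvalues of $C^{-1}A$ lie in $[\mu,L]$, with $0<\mu\le1\le L$. Let $s\ne0$ and $\|\hat z-\hat s\|\le\delta\|\hat s\|$ with $\delta\le1/2$. There is an absolute constant $c$ such that every matrix (1.1) satisfies*
$$\|\hat B_+^{-1}\|\le(1+c\delta)L.$$
*If $w$ is given by (1.2), then also $\|\hat B_+\|\le\max(1,\psi^2)(1+c\delta)/\mu$.*

*Proof.* Put $\hat\Pi=I-\hat s\hat z^T/s^Tz$. The product forms of the two updates give

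$$(\hat B^{BFGS})^{-1}=\hat\Pi\hat C^{-1}\hat\Pi^T+\frac{\hat s\hat s^T}{s^Tz}\preceq L\Big(\hat\Pi\hat\Pi^T+\frac{\hat s\hat s^T}{s^Tz}\Big), \tag{3.1}$$

$$\hat B^{DFP}=\hat\Pi^T\hat C\hat\Pi+\frac{\hat z\hat z^T}{s^Tz}\preceq\frac1\mu\Big(\hat\Pi^T\hat\Pi+\frac{\hat z\hat z^T}{s^Tz}\Big).$$

Both matrices in parentheses equal $I+O(\delta)$, with an absolute constant. For every $w$ we have $B_+\succeq B^{BFGS}$. For (1.2) we have
$$B_+=(1-\psi^2)B^{BFGS}+\psi^2B^{DFP}\preceq\max(1,\psi^2)B^{DFP}.\qquad\square$$

**Theorem 3** *Suppose that (A1) and (A2) hold, that $L<3$, and that $\rho_1(\mu,L)<\rho<1$. Let $C_k$ be symmetric positive definite matrices such that the eigenvalues of $C_k^{-1}A$ lie in $[\mu,L]$. Put $B_0=C_0$. For $k\ge1$, choose any $j_k\in\{0,\dots,k-1\}$, and obtain $B_k$ from $C_k$ by successive updates (1.1), (1.2) with $|\psi|\le1$ and the pairs $(s_j,y_j)$, $j=j_k,\dots,k-1$.*

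*Then there are $\varepsilon,c_1>0$, depending only on $\mu,L,\rho,\xi,\delta_0$, such that $\|e_0\|\le\varepsilon$ implies $\|e_k\|\le c_1\rho^k\|e_0\|$ for all $k$.*

*Proof.* Take $\eta$ and $c_0$ from Theorem 1 with $m=1$. If $L\xi\varepsilon\le1$, then (2.1) gives $E_1\le3\|e_0\|$. Put $c_1=3c_0$, and suppose that the estimate holds up to an index $k\ge1$. Then $\sum_{j<k}\sigma_j\le c_1\varepsilon/(1-\rho)$. By (2.1) and repeated use of Lemma 3, the eigenvalues of $B_k^{-1}A$ lie in $[\mu/\chi,\chi L]$, where
$$\chi=\exp\big(c\,\xi c_1\varepsilon/(1-\rho)\big).$$
Also $B_ks_{k-1}=y_{k-1}$. For $\varepsilon$ small, independently of $k$, the SSP-condition therefore holds with tolerance $\eta$. Theorem 1 then gives the estimate at $k+1$. □

The choice $C_k=B_0$, $j_k=0$ gives the usual convex Broyden class. The theorem also covers the limited memory BFGS method [14] with any memory.

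### 3.2. Example

The BFGS matrix is built from all previous pairs, so one might expect it to behave like the case $m=\infty$ and to need no restriction on $L$. We show that this is not so. Earlier studies of unit steps with a poor initial matrix include Powell [15] in two variables and Griewank [8] in Hilbert space.

**Theorem 4** *For every $L>4+2\sqrt2$ there is a $\rho>1$ with the following property. For every $n$ there are a quadratic on $R^n$ with $I\preceq A\preceq LI$ and a point $x_0\ne x_*$ such that the BFGS method with $B_0=I$ and unit steps satisfies*
$$\|e_k\|=\rho^k\|e_0\|\qquad(0\le k\le n-1).$$

*Proof.* Put $T_k=I-\hat B_k^{-1}$, and let $P_k$ be the orthogonal projector onto $\hat s_k^\perp$. On a quadratic, (3.1) gives

$$e_{k+1}=T_ke_k,\qquad T_{k+1}=P_kT_kP_k. \tag{3.2}$$

We first study (3.2) in a Hilbert space, with $T_0\preceq0$. For a fixed $k$, let

$$u=\frac{\hat s_k}{\|\hat s_k\|},\quad a=\langle u,T_ku\rangle,\quad v=T_ku-au,\quad F_k(\zeta)=\langle u,(\zeta-T_k)^{-1}u\rangle,\quad\gamma=F_k(1).$$

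Block elimination with respect to $u$ and $u^\perp$ gives

$$\frac1{F_k(\zeta)}=\zeta-a-\langle v,(\zeta-T_{k+1})^{-1}v\rangle,\qquad (I-T_k)^{-1}u=\gamma\big(u+(I-T_{k+1})^{-1}v\big).$$

Since $e_k=-(I-T_k)^{-1}\hat s_k$ and $\hat s_{k+1}=-(I-T_{k+1})(e_k+\hat s_k)$, we find that $\hat s_{k+1}=\|\hat s_k\|(\gamma v-(1-\gamma)u)$. Hence

$$\frac{\|\hat s_{k+1}\|^2}{\|\hat s_k\|^2}F_{k+1}(\zeta)=\frac{(1-\gamma)^2}{\zeta}+\gamma^2\Big(\zeta-a-\frac1{F_k(\zeta)}\Big). \tag{3.3}$$

We exhibit a fixed point of this recursion. For $h>1$, put

$$c=1+h+(h-1)\sqrt{1+h},\qquad\tau_\pm=2c-h\pm2\sqrt{c(c-h)},$$

$$R(\zeta)=\sqrt{(\zeta-h)^2+4c\zeta},\qquad F(\zeta)=\frac{(R(\zeta)-\zeta+h)^2}{4c^2\zeta}.$$

Here $R$ is the branch that is analytic off $[-\tau_+,-\tau_-]$ and satisfies $R(\zeta)\sim\zeta$ at infinity. Then $F(\zeta)\sim1/\zeta$, and $F$ has a simple pole at $0$ with residue $h^2/c^2$. On the upper side of the cut,
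$$\operatorname{Im}F=-\frac{(\zeta-h)|R|}{2c^2\zeta}\le0.$$
By Cauchy's formula, $F(\zeta)=\int(\zeta-x)^{-1}d\nu(x)$ for a probability measure $\nu$ with support $[-\tau_+,-\tau_-]\cup\{0\}$. The identities $(R-\zeta+h)(R+\zeta-h)=4c\zeta$ and $R(1)=h-1+2\sqrt{1+h}$ give

$$c^2F(\zeta)+\frac1{F(\zeta)}=\zeta-2h+2c+\frac{h^2}{\zeta},\qquad F(1)=\frac1{1+h}.$$

If $F_k=F$, expansion at infinity gives $a=2h-2c$, and also $1-\gamma=h\gamma$. The right side of (3.3) is then $\rho^2F$, where $\rho=c/(1+h)>1$. Thus $F_{k+1}=F$ and $\|\hat s_{k+1}\|=\rho\|\hat s_k\|$.

Let $T_0$ be multiplication by $x$ in $L^2(\nu)$, and let $e_0=-1/(1-x)$. Then $\hat s_0=1$ and $F_0=F$. Since $\|e_k\|^2=-F'(1)\|\hat s_k\|^2$, we obtain $\|e_k\|=\rho^k\|e_0\|$ for all $k$.

By (3.2),
$$e_{k+1}=P_{k-1}\cdots P_0T_0P_0\cdots P_{k-1}e_k,$$
so $e_k\in\operatorname{span}\{e_0,\dots,T_0^ke_0\}$. Hence $e_0,\dots,e_{n-1}$ are unchanged if $T_0$ is replaced by its compression $T'$ to the $n$-dimensional space $\operatorname{span}\{e_0,\dots,T_0^{n-1}e_0\}$. On this space take $A=I-T'$ and $B_0=I$, so that $I-\hat B_0^{-1}=T'$. We have $I\preceq A\preceq(1+\tau_+)I$, and $1+\tau_+\to4+2\sqrt2$ as $h\downarrow1$. □

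## 4. Application to Nonlinear Least Squares Problems

### 4.1. Local convergence of the modified Gauss-Newton family

Let $f(x)=\frac12\|r(x)\|^2$, and let $J(x)$ be the Jacobian of $r$. We assume (A1) and the following condition, which together imply (A2).

**(A3)** The second derivatives of $r$ are Lipschitz continuous near $x_*$, and $J(x_*)$ has full column rank.

Put $C_k=J(x_k)^TJ(x_k)$ and $C_*=J(x_*)^TJ(x_*)$. In this section,

$$\mu=\min\{1,\lambda_{\min}(C_*^{-1}A)\},\qquad L=\max\{1,\lambda_{\max}(C_*^{-1}A)\}.$$

Since $A-C_*=\sum_ir_i(x_*)\nabla^2r_i(x_*)$, these numbers measure the effect of the residual. The Gauss-Newton map has derivative $I-C_*^{-1}A$ at $x_*$. So $x_*$ attracts its iterates if $L<2$ and is unstable if $L>2$.

The family of [19, (4.4)] defines $B_k$ for $k\ge1$ by (1.1), with $C=C_k$, $s=s_{k-1}$ and the vector of Dennis [3],

$$z=z_{k-1}=C_ks_{k-1}+(J(x_k)-J(x_{k-1}))^Tr(x_k).$$

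We start it with $B_0=C_0$. By (A3) and Taylor's theorem,

$$C_k=C_*+O(\|e_k\|),\qquad\|\hat z_{k-1}-\hat s_{k-1}\|=O(\sigma_{k-1})\|\hat s_{k-1}\|. \tag{4.1}$$

We use Theorem 1 in the following form.

**Corollary 1** *Suppose that (A1) and (A2) hold and $L<m+2$. Assume that for every $\eta>0$ there is a $\delta>0$ such that, for $k\ge m$, the matrix $B_k$ satisfies the SSP-condition with tolerance $\eta$ whenever $E_k\le\delta$. If $E_m$ is sufficiently small, then (2.6) holds for all $k$ with some $\rho<1$, and the convergence factor is at most $\rho_m(\mu,L)$.*

*Proof.* By Theorem 2 we can fix $\rho\in(\rho_m,1)$. If $E_m\le\varepsilon$ and $c_0E_m\le\delta$, Theorem 1 applies for every $N$ by induction. Thus $e_k\to0$. For any other $\rho\in(\rho_m,1)$, apply Theorem 1 from a sufficiently late index. □

**Theorem 5** *Suppose that (A1) and (A3) hold and that $\nabla^2f(x_*)\prec3J(x_*)^TJ(x_*)$. Consider any member of the family for which $(s^TCs)\|w\|^2$ is bounded by a fixed constant near $x_*$. If $x_0$ is sufficiently close to $x_*$, then $\|e_k\|\le c_1\rho^k\|e_0\|$ for some constants $c_1$ and $\rho<1$.*

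*This applies in particular to (1.2) with bounded parameters $\psi_k$. If $|\psi_k|\le1$, the convergence factor is at most $\rho_1(\mu,L)$.*

*Proof.* The first step gives $E_1=O(\|e_0\|)$. By (4.1) and Lemma 3, the eigenvalues of $B_k^{-1}A$ lie in
$$[\mu'-O(\sigma_{k-1}),\ L+O(\sigma_{k-1})]$$
for a fixed $\mu'\in(0,1]$. For (1.2) with bounded $\psi_k$, Lemma 3 bounds $B_k$ and hence the last term of (1.1). If $|\psi_k|\le1$, it allows $\mu'=\mu$. Since $B_ks_{k-1}=z_{k-1}$, Corollary 1 applies with $m=1$ and the interval $[\mu',L]$. □

### 4.2. Example

Theorem 1(ii) uses specially chosen matrices and starting points. We now show that the constant 3 and the factors (2.7) are also sharp for each Broyden-type member, including GN-BFGS and GN-DFP, with the usual Gauss-Newton first step.

Let $\lambda>0$, $\lambda\ne1$ and $\kappa=\lambda-1$. For $x=(a,b)^T$ define

$$r(x)=\Big(a,\ b,\ 1+\frac\kappa2\|x\|^2+\varphi(x)\Big)^T,\qquad\varphi(x)=\frac{\kappa\sqrt\lambda}{3}a^3+a^2b. \tag{4.2}$$

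Then $x_*=0$ satisfies (A1) and (A3), with $C_*=I$ and $A=\lambda I$. The cubic term serves to steer the first two steps into the extremal configuration.

**Theorem 6** *Apply a member (1.2) with $|\psi_k|\le\psi'$ to problem (4.2), starting from $x_0=(\varepsilon,0)^T$. Put $\rho_*=|\lambda-1|/\sqrt{\lambda+1}$.*

*(i) If $\lambda>3$, there is a $\delta>0$ such that the iterates leave the ball $\|x\|\le\delta$ for every sufficiently small $\varepsilon>0$.*

*(ii) If $\lambda<3$, then $\|x_{k+1}\|/\|x_k\|=\rho_*+O(\varepsilon)$ as $\varepsilon\downarrow0$, uniformly in $k\ge2$.*

*Proof.* Near the origin we have $C_k=I+O(\|x_k\|^2)$ and

$$g_k=\lambda x_k+\nabla\varphi(x_k)+O(\|x_k\|^3),$$
$$z_{k-1}=\lambda s_{k-1}+\nabla\varphi(x_k)-\nabla\varphi(x_{k-1})+O(\sigma_{k-1}^2\|s_{k-1}\|).$$

Let $P$ be the orthogonal projector onto $s_{k-1}^\perp$. Since $\psi_k$ is bounded, (1.1) and (1.2) give

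$$B_k=P+\lambda(I-P)+O(\sigma_{k-1}),\qquad x_{k+1}=-\kappa Px_k+O(\sigma_{k-1}\|x_k\|). \tag{4.3}$$

We compute the first two steps more precisely. Let $d=\nabla\varphi(1,0)=(\kappa\sqrt\lambda,1)^T$. Then
$$x_1=-\kappa x_0-\varepsilon^2d+O(\varepsilon^3),\qquad \nabla\varphi(x_1)=\kappa^2\varepsilon^2d+O(\varepsilon^3).$$
It follows that

$$x_1-\frac\kappa\lambda s_0=-\frac{\varepsilon^2}{\lambda}d+O(\varepsilon^3),\qquad g_1-\frac\kappa\lambda z_0=(\kappa-1)\varepsilon^2d+O(\varepsilon^3).$$

Using $B_1s_0=z_0$ and $B_1=\operatorname{diag}(\lambda,1)+O(\varepsilon)$, we obtain

$$x_2=\Big(x_1-\frac\kappa\lambda s_0\Big)-B_1^{-1}\Big(g_1-\frac\kappa\lambda z_0\Big)=-\frac{\kappa^2\varepsilon^2}{\lambda}(\sqrt\lambda,1)^T+O(\varepsilon^3).$$

For $k\ge2$ define

$$t_k=\frac{\|(I-P)x_k\|}{\|Px_k\|},\qquad\Delta_k=\Big|\log\frac{t_k}{\sqrt\lambda}\Big|.$$

Since $s_1=(\kappa\varepsilon,0)^T+O(\varepsilon^2)$, we have $\Delta_2=O(\varepsilon)$.

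Suppose that $\Delta_k\le1$ and that $\sigma_{k-1}$ is small. Choose orthonormal coordinates in which $s_{k-1}$ lies on the first axis and $x_k=p\,(t_k,1)^T$ with $p>0$. By (4.3),

$$x_{k+1}=p\,(0,-\kappa)^T+O(p\sigma_{k-1}),\qquad s_k=-p\,(t_k,\lambda)^T+O(p\sigma_{k-1}).$$

Hence $t_{k+1}=\lambda/t_k+O(\sigma_{k-1})$ and $\|x_{k+1}\|/\|x_k\|=|\kappa|/\sqrt{1+t_k^2}+O(\sigma_{k-1})$. Thus, with a constant $c$ independent of $k$ and $\varepsilon$,

$$\Delta_{k+1}\le\Delta_k+c\,\sigma_{k-1},\qquad\Big|\frac{\|x_{k+1}\|}{\|x_k\|}-\rho_*\Big|\le c\,(\Delta_k+\sigma_{k-1}). \tag{4.4}$$

If $\lambda>3$, then $\rho_*>1$, and we fix $\rho\in(1,\rho_*)$. Suppose that $x_2,\dots,x_k$ lie in the ball of radius $\delta$, and that $\Delta_j\le1$ and $\|x_{j+1}\|\ge\rho\|x_j\|$ for $2\le j<k$. Summing a geometric series gives $\sum_{j<k}\sigma_j=O(\varepsilon+\delta)$. By (4.4), $\Delta_k=O(\varepsilon+\delta)$. For small $\delta$ and $\varepsilon$, independent of $k$, it follows that $\Delta_k\le1$ and $\|x_{k+1}\|\ge\rho\|x_k\|$. So the norms grow geometrically until the iterates leave the ball.

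If $\lambda<3$, Theorem 5 gives $\sum_j\sigma_j=O(\varepsilon)$. Then (4.4) and induction prove (ii). □

### 4.3. Two methods for larger residuals

The first way to pass the threshold is to use more secant pairs. Fix $m\ge1$ and take $m$ Gauss-Newton steps. For $k\ge m$, let $S$ and $Z$ have the columns $s_j/\|s_j\|$ and $z_j/\|s_j\|$, $k-m\le j<k$. Put

$$\omega=\max_{k-m\le j\le k}\|g_j\|,\qquad\Omega=\Big(\tfrac12(S^TZ+Z^TS)+\omega I\Big)^{-1},$$

$$B_k^{-1}=(I-S\Omega Z^T)C_k^{-1}(I-Z\Omega S^T)+S(\Omega+\omega\Omega^2)S^T. \tag{4.5}$$

This is a regularized form of the multiple secant BFGS update [17]; a different regularization appears in [18]. The steps need not be linearly independent.

**Theorem 7** *Suppose that (A1) and (A3) hold and that $\nabla^2f(x_*)\prec(m+2)J(x_*)^TJ(x_*)$. If $x_0$ is sufficiently close to $x_*$, method (4.5) is well defined and converges to $x_*$ with convergence factor at most $\rho_m(\mu,L)<1$.*

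*Proof.* We have $E_m=O(\|e_0\|)$, and near $x_*$ the number $\omega$ lies between two positive multiples of $E_k$. Put $\hat S=MS$ and $\hat Z=M^{-1}Z$. By (4.1), $\hat Z=\hat S+O(\omega)$. Let

$$\Omega_0=(\hat S^T\hat S+\omega I)^{-1},\qquad Q=\hat S\Omega_0\hat S^T,$$

so that $0\preceq Q\preceq I$. The bounds $\|\hat S\Omega_0^{1/2}\|\le1$ and $\|\Omega_0^{1/2}\|\le\omega^{-1/2}$ show that $\Omega$ exists for small $\omega$ and that
$$\Omega=\Omega_0^{1/2}\big(I+O(\sqrt\omega)\big)\Omega_0^{1/2}.$$
By the same bounds, $\hat S\Omega\hat Z^T$ and $\hat S\Omega\hat S^T$ both equal $Q+O(\sqrt\omega)$, and

$$\omega\hat S\Omega^2\hat S^T=\omega\hat S\Omega_0^2\hat S^T+O(\sqrt\omega)=Q-Q^2+O(\sqrt\omega).$$

Substitution in (4.5) yields

$$\hat B_k^{-1}-I=(I-Q)(\hat C_*^{-1}-I)(I-Q)+O(\sqrt\omega).$$

Hence the eigenvalues of $\hat B_k^{-1}$ lie within $O(\sqrt\omega)$ of $[\mu,L]$. Moreover, $(I-Q)\hat S=\omega\hat S\Omega_0=O(\sqrt\omega)$, and the columns of $\hat S$ have norms bounded away from zero. So the SSP-condition holds with tolerance $O(\sqrt\omega)$, and Corollary 1 applies. □

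The second way keeps one pair and uses the third rank-one term in (1.1). With $s=s_{k-1}$ and $z=z_{k-1}$, put

$$\Pi=I-\frac{sz^T}{s^Tz},\qquad\bar g=\Pi^Tg_k.$$

Since $\bar g^Ts=0$, we may choose $w$ so that

$$(s^TC_ks)ww^T=\Big(\frac1{\theta_k}-1\Big)\frac{\bar g\bar g^T}{\bar g^TC_k^{-1}\bar g}, \tag{4.6}$$

with $w=0$ if $\bar g=0$. We start with $\theta_1=1$. We set $\theta_{k+1}=\theta_k$ if

$$f(x_{k+1})\le f(x_k)+\tfrac14g_k^Ts_k, \tag{4.7}$$

and $\theta_{k+1}=\theta_k/2$ otherwise. This is the familiar control of a damping parameter in Levenberg-Marquardt methods, except that no step is rejected.

**Theorem 8** *Suppose that (A1) and (A3) hold. For every value of $L$, the member (4.6) converges R-linearly to $x_*$ from all sufficiently close starting points.*

*Proof.* By the product form of the BFGS inverse and the Sherman-Morrison formula, $s_k=-Hg_k$ with
$$H=\theta_k\Pi C_k^{-1}\Pi^T+\frac{ss^T}{s^Tz}.$$
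Let $P$ be the orthogonal projector onto $\hat s^\perp$. By (4.1),

$$MHM=\theta_kP\hat C_*^{-1}P+(I-P)+O(\sigma_{k-1}).$$

Suppose that $x_{k-1}$ and $x_k$ lie in a sufficiently small fixed ball about $x_*$, and that $\theta_k\ge1/(2L)$. Then the eigenvalues of $MHM$ lie in
$$[\mu/(4L),\ \max(1,\theta_kL)+1/8].$$
In particular $\|e_{k+1}\|=O(\|e_k\|)$. After shrinking the ball, we also have

$$f(x_{k+1})-f(x_k)\le g_k^Ts_k+\tfrac9{16}\|\hat s_k\|^2,\qquad f(x_k)-f(x_*)\le\|\hat g_k\|^2.$$

If $\theta_k\le1/L$, then $\|\hat s_k\|^2\le\frac98|g_k^Ts_k|$, and (4.7) holds. Thus $\theta_k$ never falls below $1/(2L)$, and (4.7) fails at most $\lceil\log_2L\rceil$ times.

The first step and each failing step multiply $f-f(x_*)$ by at most a fixed constant. Every other step multiplies it by at most $1-\mu/(16L)$. As long as the iterates stay in the ball, we therefore have

$$f(x_k)-f(x_*)\le c\,\Big(1-\frac{\mu}{16L}\Big)^k\big(f(x_0)-f(x_*)\big)$$

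with a fixed $c$. By induction they do stay there if $x_0$ is close enough to $x_*$. □

## 5. Concluding Remarks

We have determined what the SSP property and eigenvalue bounds imply for local convergence with unit steps. The worst-case factor is $\rho_m(\mu,L)$, and the threshold is $L=m+2$. This also answers the question left open in [19]. With bounded parameters, the Broyden-type corrections extend the guaranteed range of the Gauss-Newton method from $\nabla^2f\prec2J^TJ$ to $\nabla^2f\prec3J^TJ$, and to no larger multiple. The rank-three freedom in the general form can remove the restriction.

We close with two remarks. The first concerns many secant equations. For $0<\rho<1$, the extreme eigenvalues of $K(\rho)$ tend to $(1-\rho)/(1+\rho)$ and $(1+\rho)/(1-\rho)$ as $m\to\infty$ [10]. Theorem 2 therefore gives

$$\lim_{m\to\infty}\rho_m(1,L)=\frac{L-1}{L+1},\qquad\lim_{m\to\infty}\rho_m(\mu,1)=\frac{1-\mu}{1+\mu}.$$

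These are the Kantorovich factors of preconditioned steepest descent. In these one-sided cases, many secant equations give the same worst-case factor in the limit as an exact line search.

The second remark concerns what remains open. For the full BFGS method, Theorems 3 and 4 place the dimension-free threshold between $3$ and $4+2\sqrt2$, and we have not determined it. For the modified Gauss-Newton family, Theorem 6 shows that the factor $\rho_1(\mu,L)$ is sharp when $\mu=1$ or $L=1$. When $\mu<1<L$, we have proved only that it is an upper bound for the members with $|\psi_k|\le1$.
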